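# The Handicap of a Sufficient Matrix: Computation, Approximation and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The handicap $\widehat\kappa$ of a sufficient matrix governs the iteration bounds of interior point algorithms for linear complementarity problems. This paper studies the cost of finding it for a rational $n\times n$ matrix of encoding length $L$. Running times are stated up to polynomial factors. We compute $\widehat\kappa$ to any prescribed number of bits in time $3^n$. For every $\varepsilon>0$, we approximate $1+4\widehat\kappa$ within a factor depending only on $\varepsilon$ in time $(2+\varepsilon)^n$. In the other direction, for every $\eta\in(0,1)$ it is NP-hard to distinguish $\mathcal P$-matrices with handicap at most $2^{-L^{1-\eta}}$ from $\mathcal P$-matrices whose handicap is at least $2^{L^{1-\eta}}$ under every positive diagonal scaling. This answers a question of Ma, Végh and Vladu. Under the Strong Exponential Time Hypothesis, the base $2$ is optimal for approximation, while computing $\widehat\kappa$ to polynomially many bits is impossible in time $2.06^n$. Under this hypothesis, therefore, computing the handicap is exponentially harder than approximating it or testing sufficiency. The optimal base for computing it remains between $2.06$ and $3$.

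**Keywords** Sufficient matrices · $\mathcal P_*(\kappa)$-matrices · Handicap · Linear complementarity problems · Exponential algorithms · Hardness of approximation

## 1 Introduction

Linear complementarity problems (LCPs) with a sufficient matrix [3] can be solved by interior point algorithms in time polynomial in the input size and in the handicap $\widehat\kappa$ of the matrix [11]. To evaluate these bounds on a given instance, one needs at least an estimate of the handicap.

E.-Nagy, Illés, Povh, Varga and Žerovnik [5] built a benchmark of sufficient matrices and compared algorithms for testing sufficiency. Väliaho's test [17], which spends polynomial time on each of the $2^n$ principal submatrices, was often the best. They also asked whether the handicap of a sufficient matrix can be computed in polynomial time. The known exact method, again due to Väliaho [19], is an exponential recursion over principal submatrices of principal pivotal transforms. De Klerk and E.-Nagy [4] proposed semidefinite approximations.

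Tseng [16] proved that recognizing column sufficient matrices is co-NP-complete. Ma, Végh and Vladu [12] recently did the same for sufficient matrices. They also showed that approximating $1+4\widehat\kappa$ is as hard as approximating Max-Cut, even for triangular $\mathcal P$-matrices. Unless P = NP, this excludes ratios below $17/16$ and settles the question of [5] negatively. At the other end, E.-Nagy and Végh [6] proved that $\widehat\kappa\le 2^{O(L)}$. Ma, Végh and Vladu asked for stronger inapproximability results, in particular for $\log(2+\widehat\kappa)$.

We answer this question, and we show that under the Strong Exponential Time Hypothesis (SETH) approximation and accurate computation have different exponential costs. Table 1 collects the results.

**Table 1** Results for rational sufficient matrices. Polynomial factors are omitted, and $\varepsilon,\eta>0$ are small constants

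| Task | Algorithm | Lower bound |
|---|---|---|
| $1+4\widehat\kappa$ within a factor $2^{O(L)}$ | immediate from [6] | |
| $1+4\widehat\kappa$ within a factor $2^{L^{1-\eta}}$ | $2^n$ | NP-hard; no $(2-\varepsilon)^n$ under SETH |
| $1+4\widehat\kappa$ within a constant factor $C_\varepsilon$ | $(2+\varepsilon)^n$ | no $(2-\varepsilon)^n$ under SETH |
| $\widehat\kappa$ to a prescribed number of bits | $3^n$ | no $2.06^n$ under SETH |

The algorithms come from a hierarchy whose $k$th level considers vectors $\mathbf x$ with at most $k$ nonzero products $x_i(M\mathbf x)_i$. Guu and Cottle [8] already related sufficiency to $2\times2$ submatrices of pivotal transforms. E.-Nagy and Végh [6, Lemma 3.3] obtained an estimate within a factor $O(n^2)$ from pairs of basic solutions. We prove a bound for every level and evaluate each face in polynomial time. We know of no earlier exact method that improves on the $4^n$ cases obtained by assigning to each index one of the alternatives $x_i=0$, $(Mx)_i=0$, positive product, negative product.

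Passing to a minimal violating face is familiar from [19] and from copositivity tests [2]. Our use of $(I+M)^{-1}$ is related to the norm characterization in [12]. The lower bounds pack several counters into one number and guess their values, as Abboud, Lewi and Williams [1] do for clique problems. They also use the triangular matrix of Murty [13] and the hyperplane that cuts the most edges of a cube [14].

Section 2 collects definitions and tools, and Section 3 presents the algorithms. Section 4 encodes satisfiability by linear equations. Section 5 derives both lower bounds from this encoding.

**Notation** Vectors are bold, $\mathbf e_i$ is a unit vector, and $\circ$ is the componentwise product. The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm it induces, and $\|\cdot\|_2$ is the Euclidean norm. A submatrix is written $M_{\mathcal J\mathcal K}$. Positive semidefinite (PSD) and positive definite matrices need not be symmetric. Algorithms are deterministic, and time is measured in bit operations.

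## 2 Matrix Classes and Tools

For $M\in\mathbb R^{n\times n}$ and $\mathbf x\in\mathbb R^n$, we call the numbers $x_i(M\mathbf x)_i$ the *products* of $\mathbf x$. Let $\mathcal F(\mathbf x)$ be the set of indices with a nonzero product. Let $s_+(\mathbf x)$ be the sum of the positive products and $-s_-(\mathbf x)$ the sum of the negative ones. For $t\ge1$ put

$$h_t(\mathbf x)=t\,s_+(\mathbf x)-s_-(\mathbf x)=\frac{t+1}{2}\,\mathbf x^TM\mathbf x+\frac{t-1}{2}\sum_i|x_i(M\mathbf x)_i|. \tag{1}$$

**Definition 2.1** The matrix $M$ belongs to $\mathcal P_*(\kappa)$ if $h_{1+4\kappa}(\mathbf x)\ge0$ for all $\mathbf x$. The *handicap* $\widehat\kappa(M)$ is the least such $\kappa\ge0$, or $\infty$ if there is none. The *optimized handicap* [6] is $\widehat\kappa^*(M)=\inf_D\widehat\kappa(DM)$, where $D$ runs over the positive diagonal matrices.

A matrix is sufficient if and only if its handicap is finite [8, 11, 18]. Every $\mathcal P$-matrix (all principal minors positive) is sufficient. Every sufficient matrix has nonnegative principal minors, and if its $i$th row is zero, then so is its $i$th column [5, Lemma 3.1]. A rational sufficient matrix of encoding length $L$ satisfies $\widehat\kappa\le2^{O(L)}$ [6, Theorem 1.2].

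**Definition 2.2** For $1\le k\le n$, let $\tau_k(M)$ be the least $t\geq 1$ such that $h_t(\mathbf x)\ge0$ whenever $|\mathcal F(\mathbf x)|\le k$, or $\infty$ if there is none. We write $\tau(M)=\tau_n(M)=1+4\widehat\kappa(M)$.

**Lemma 2.1** *Each of the following minima is either zero or at least $2^{-\mathrm{poly}(L)}$ in absolute value, where $L$ is the encoding length of the rational data and the polynomial is fixed:*

1. *the minimum of a quadratic function over a nonempty polytope;*
2. *the minimum of $\mathbf x^TA\mathbf x+\sum_jc_j|(\mathbf a_j^T\mathbf x)(\mathbf b_j^T\mathbf x)|$ subject to $\|\mathbf x\|=1$.*

*Proof* The first minimum is attained at a rational point of polynomial encoding length [20]. The second reduces to the first after fixing a facet of the cube $[-1,1]^n$ and the signs of the linear forms. □

SETH [9] asserts that for every $\varepsilon>0$ there is an $\omega$ such that satisfiability of $\omega$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$. An *$(\omega,\Delta)$-formula* is a CNF formula in which every clause has between $1$ and $\omega$ distinct variables and every variable occurs in at most $\Delta$ clauses. Satisfiability of $(3,4)$-formulas is NP-complete [15].

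**Lemma 2.2** *Under SETH, for every $\varepsilon>0$ there are $\omega$ and $\Delta$ such that satisfiability of $(\omega,\Delta)$-formulas cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.*

*Proof* The sparsification lemma [10] writes an $\omega$-CNF formula, in time $2^{\varepsilon\nu/3}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\varepsilon\nu/3}$ such formulas with at most $C\nu$ clauses each, where $C=C(\omega,\varepsilon)$. In each of them, at most $\varepsilon\nu/3$ variables occur more than $3\omega C/\varepsilon$ times, and we branch on these variables. If the statement failed for $\varepsilon$, this would decide $\omega$-CNF satisfiability in time $2^{(1-\varepsilon/3)\nu}\mathrm{poly}(\nu)$ for every $\omega$. □

## 3 Computing and Approximating the Handicap

### 3.1 A Convex Programming Approach

For a partition $\{1,\dots,n\}=\mathcal A\cup\mathcal B\cup\mathcal F$, define the *face*

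$$\mathcal U=\{\mathbf v:\ \mathbf v_{\mathcal A}=\mathbf 0,\ (M\mathbf v)_{\mathcal B}=\mathbf 0\}.$$

Every $\mathbf v\in\mathcal U$ satisfies $\mathcal F(\mathbf v)\subseteq\mathcal F$. The signs of the products in $\mathcal F$ are not prescribed. The next lemma will allow us to avoid enumerating them.

**Lemma 3.1** *Among the vectors with $h_t(\mathbf x)<0$, let $\mathbf x$ minimize $|\mathcal F(\mathbf x)|$. Let $\mathcal U$ be the face with $\mathcal F=\mathcal F(\mathbf x)$ and $\mathcal A=\{i:x_i=0\}$. For $i\in\mathcal F$, put $d_i=t$ if the $i$th product of $\mathbf x$ is positive and $d_i=1$ otherwise. Define*

$$q(\mathbf v)=\sum_{i\in\mathcal F}d_iv_i(M\mathbf v)_i .$$

*Then every $\mathbf v\in\mathcal U$ with $q(\mathbf v)<0$ satisfies $h_t(\mathbf v)=q(\mathbf v)$.*

*Proof* We have $\mathbf x\in\mathcal U$ and $q(\mathbf x)=h_t(\mathbf x)<0$. Both $q$ and $h_t$ are even. Replacing $\mathbf v$ by $-\mathbf v$ if necessary, we may assume that the symmetric bilinear form of $q$ is nonpositive at $(\mathbf x,\mathbf v)$. Then $q<0$ on the whole segment from $\mathbf x$ to $\mathbf v$.

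Suppose that a product with index in $\mathcal F$ vanishes on this segment, and let $\mathbf w$ be the first point where this happens. Each product of $\mathbf w$ is zero or has the same sign as at $\mathbf x$. Hence $h_t(\mathbf w)=q(\mathbf w)<0$ and $|\mathcal F(\mathbf w)|<|\mathcal F|$, a contradiction. So the products keep their signs along the segment, and $h_t(\mathbf v)=q(\mathbf v)$. □

Let the columns of $V$ be a rational basis of a nonzero face. For a symmetric matrix $Y$, put

$$p_i(Y)=(MVYV^T)_{ii},\qquad g(Y)=\sum_i\max\{p_i(Y),\,t\,p_i(Y)\}.$$

The function $g$ is convex, and $g(\mathbf y\mathbf y^T)=h_t(V\mathbf y)$. Let $\delta$ be the bound that Lemma 2.1 gives for the function $\mathbf y\mapsto h_t(V\mathbf y)$. Our algorithm is shown in Fig. 1.

> **Input:** a rational matrix $M$, a rational $t\ge1$, and $k\le n$.
>
> **For** every partition with $1\le|\mathcal F|\le k$ and $\mathcal U\neq\{\mathbf 0\}$:
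>
> 1. Find a rational $Y$ that minimizes $g$ over $\{Y\succeq0,\ \operatorname{tr}Y\le1\}$ up to an error $\delta/(2n)$.
> 2. Write $Y=\sum_jc_j\mathbf y_j\mathbf y_j^T$ with rational $\mathbf y_j$ and $c_j>0$.
> 3. **If** $h_t(V\mathbf y_j)<0$ for some $j$, **stop**: $\tau_k(M)>t$.
>
> **Output:** $\tau_k(M)\le t$.

**Fig. 1** Algorithm for deciding whether $\tau_k(M)\le t$

**Theorem 3.1** *The algorithm of Fig. 1 is correct. Its running time is $\sum_{j\le k}\binom nj2^{n-j}$ times a polynomial in the input length. In particular, for rational $M$ and $\kappa$, membership in $\mathcal P_*(\kappa)$ can be decided in time $3^n$ times a polynomial.*

*Proof* Step 1 takes polynomial time by the ellipsoid method [7, Sect. 4.3], and Step 2 is symmetric Gaussian elimination. If the algorithm stops in Step 3, it has found a vector showing that $\tau_k(M)>t$.

Conversely, suppose that $\tau_k(M)>t$. Then the face of Lemma 3.1 is one of those listed. On this face, Lemma 2.1 gives a vector with $\|\mathbf y\|=1$ and $h_t(V\mathbf y)\le-\delta$. The matrix $\mathbf y\mathbf y^T/n$ is feasible in Step 1, so the computed $Y$ satisfies $g(Y)<0$. Since $p_i(Y)=0$ for $i\notin\mathcal F$,

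$$\sum_jc_j\,q(V\mathbf y_j)=\sum_{i\in\mathcal F}d_ip_i(Y)\le g(Y)<0 .$$

Thus $q(V\mathbf y_j)<0$ for some $j$, and Lemma 3.1 gives $h_t(V\mathbf y_j)<0$. □

### 3.2 The Quality of the Lower Levels

**Lemma 3.2** *Let $M$ be sufficient and let $|\mathcal K|=k$. If $\mathbf u$ and $\mathbf v$ are supported on disjoint subsets of $\mathcal K$, then*

$$|\mathbf u^T(I+M)^{-1}\mathbf v|\le\tfrac12\sqrt{\tau_k(M)}\,\|\mathbf u\|_2\|\mathbf v\|_2 .$$

*Proof* Let $\mathcal J$ be the complement of $\mathcal K$, and write $c(t)=\frac12\sqrt t\,\|\mathbf u\|_2\|\mathbf v\|_2$. Suppose that a vector $\mathbf z$ satisfies

$$(M\mathbf z)_i=v_i-z_i\quad(i\in\mathcal K),\qquad z_j(M\mathbf z)_j\le0\quad(j\in\mathcal J). \tag{2}$$

Since $z_i(v_i-z_i)\le v_i^2/4$, we have $s_+(\mathbf z)\le\|\mathbf v\|_2^2/4$. On the support of $\mathbf u$ the products equal $-z_i^2$, so $(\mathbf u^T\mathbf z)^2\le\|\mathbf u\|_2^2\,s_-(\mathbf z)$. Therefore

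$$h_t(\mathbf z)\ge0\quad\Longrightarrow\quad|\mathbf u^T\mathbf z|\le c(t). \tag{3}$$

Let $M'$ be $M$ with $1$ added to the diagonal entries in $\mathcal K$. For $\mathbf d\in\mathbb R^{\mathcal J}$ with $\mathbf d>\mathbf 0$, let $M(\mathbf d)$ be $M'$ with $d_j$ added to the diagonal entry $j\in\mathcal J$. The principal minors of $M$ are nonnegative, so $\det M(\mathbf d)>0$. Expansion along the diagonal gives

$$\det M(\mathbf d)=\sum_{\mathcal S\subseteq\mathcal J}D_{\mathcal S}\prod_{j\in\mathcal J\setminus\mathcal S}d_j,\qquad \mathbf u^T\operatorname{adj}(M(\mathbf d))\,\mathbf v=\sum_{\mathcal S\subseteq\mathcal J}C_{\mathcal S}\prod_{j\in\mathcal J\setminus\mathcal S}d_j .$$

Here $D_{\mathcal S}=\det M'_{\mathcal T\mathcal T}\ge0$ and $C_{\mathcal S}=\mathbf u_{\mathcal T}^T\operatorname{adj}(M'_{\mathcal T\mathcal T})\mathbf v_{\mathcal T}$, where $\mathcal T=\mathcal K\cup\mathcal S$.

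The vector $M(\mathbf d)^{-1}\mathbf v$ satisfies (2). By (3), the absolute value of the second polynomial is at most $c(\tau(M))$ times the first. Divide by $\prod_{j\in\mathcal J\setminus\mathcal S}d_j$, and let $d_j\to0$ on $\mathcal S$ and $d_j\to\infty$ on $\mathcal J\setminus\mathcal S$. This gives $|C_{\mathcal S}|\le c(\tau(M))D_{\mathcal S}$. Since $\tau(M)$ is finite, $D_{\mathcal S}=0$ implies $C_{\mathcal S}=0$.

If $D_{\mathcal S}>0$, let $\mathbf z$ be supported on $\mathcal T$ and solve $M'_{\mathcal T\mathcal T}\mathbf z_{\mathcal T}=\mathbf v_{\mathcal T}$. It satisfies (2), and $\mathcal F(\mathbf z)\subseteq\mathcal K$. Hence (3) applies with $t=\tau_k(M)$. We conclude that $|C_{\mathcal S}|\le c(\tau_k(M))D_{\mathcal S}$ for every $\mathcal S$. Summing these inequalities proves the lemma, because $M(\mathbf d)=I+M$ when all $d_j=1$. □

**Theorem 3.2** *If $M$ is sufficient and $2\le k\le n$, then*

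$$\tau_k(M)\le1+4\widehat\kappa(M)\le\Big(\frac{n-1}{k-1}\Big)^2\tau_k(M).$$

*Proof* The first inequality is immediate. For the second, we bound $s_-(\mathbf x)$ in terms of $s_+(\mathbf x)$.

If row $i$ of $M$ is zero, then so is column $i$, and we may take $x_i=0$. By continuity, we may assume that all other products are nonzero. For a positive diagonal $D$, replacing $(M,\mathbf x)$ by $(DMD,D^{-1}\mathbf x)$ preserves the products and all the numbers $\tau_k$. Hence we may also assume that $|x_i|=|(M\mathbf x)_i|$ for all $i$.

Let $\mathbf x^+$ and $\mathbf x^-$ be the restrictions of $\mathbf x$ to the indices with positive and negative products. Then $s_\pm=\|\mathbf x^\pm\|_2^2$ and $(I+M)\mathbf x=2\mathbf x^+$. Consequently,

$$(\mathbf x^-)^T(I+M)^{-1}\mathbf x^+=s_-/2 .$$

Choose a $k$-element set $\mathcal K$ uniformly at random, and let $\mathbf u$ and $\mathbf v$ be the restrictions of $\mathbf x^-$ and $\mathbf x^+$ to $\mathcal K$. The supports are disjoint, so

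$$\mathbb E\big[\mathbf u^T(I+M)^{-1}\mathbf v\big]=\frac{k(k-1)}{n(n-1)}\cdot\frac{s_-}{2}.$$

By the Cauchy–Schwarz inequality, $\mathbb E\big[\|\mathbf u\|_2\|\mathbf v\|_2\big]\le\frac kn\sqrt{s_-s_+}$. Lemma 3.2 now gives $\frac{k-1}{n-1}\,s_-\le\sqrt{\tau_k(M)\,s_-s_+}$, as required. □

**Corollary 3.1** *Let $M$ be a rational sufficient matrix of order $n\geq 2$ and encoding length $L$.*

1. *The handicap can be computed within $2^{-p}$ in time $3^n\,\mathrm{poly}(L,p)$.*
2. *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that $1+4\widehat\kappa(M)$ can be approximated within a factor $C_\varepsilon$ in time $(2+\varepsilon)^n\,\mathrm{poly}(L)$.*
3. *The number $1+4\widehat\kappa(M)$ can be approximated within a factor $2(n-1)^2$ in time $2^n\,\mathrm{poly}(L)$.*

*Proof* Since $\tau_k\le\tau\le2^{O(L)}$, doubling and bisection locate $\tau_k$ within $2^{-p}$ using $O(L+p)$ calls of the algorithm. Take $k=n$ for the first statement and $k=2$ for the third. For the second, take $k=\min\{n,\lceil\alpha n\rceil+1\}$ with a small $\alpha=\alpha(\varepsilon)>0$. The number of faces is then at most $(2+\varepsilon)^n\mathrm{poly}(n)$, and $C_\varepsilon=2/\alpha^2$ works. □

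## 4 Encoding Formulas by Linear Equations

To obtain lower bounds with a specific base, a reduction can spend almost no indices on clauses. The next lemma stores an assignment in copies of an arbitrary finite set $\Sigma$, with one extra unknown per copy. The clauses enter only through linear equations, which will cost no indices in Section 5.

**Lemma 4.1** *Fix positive integers $\omega,\Delta,a,b$ and a finite set $\Sigma\subset[0,1]^b$ of rational points with $|\Sigma|\ge2^a$. From an $(\omega,\Delta)$-formula with $\nu$ variables, one can compute in polynomial time an integer $m\le\nu/a+O(1)$ and a list of rational homogeneous linear systems in the unknowns*

$$\lambda_0,\dots,\lambda_m\in\mathbb R,\qquad\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^b$$

*with the following properties. Call a solution admissible if $\mathbf x_j\in\lambda_j\Sigma$ for all $j\ge1$.*

1. *An admissible solution with $\lambda_0=0$ is zero. One with $\lambda_0=1$ satisfies $0\le\lambda_j\le1$ for all $j$.*
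2. *The formula is satisfiable if and only if some system in the list has an admissible solution with $\lambda_0=1$.*

*Proof* Constants in this proof depend only on the fixed parameters.

*Blocks.* By greedy colouring, assign one of $\chi=\omega\Delta+1$ *levels* to each variable so that variables in a common clause have different levels. Divide each level into blocks of $a$ variables, with at most one smaller block. This gives $m\le\nu/a+\chi$ blocks. Fix a surjection $\Sigma\to\{0,1\}^a$. A choice $\mathbf u=(\mathbf u_1,\dots,\mathbf u_m)\in\Sigma^m$ of *states* then determines an assignment, and every assignment arises in this way.

*Paths.* Form a directed multigraph on the blocks, a source $0$ and a sink. For each clause, add a path that starts at the source, visits the blocks of the clause in increasing order of level, and ends at the sink. Each block lies on at most $a\Delta$ of these paths. The graph has at most $\Gamma=\Delta\nu(a\Delta)^\chi$ source–sink paths.

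Colour the clauses greedily so that clauses meeting a common block have different colours. Refine the colouring so that the colour of a clause also determines the sign, the level and the position within its block of each literal. A constant number $r$ of colours suffices. Each arc receives the colour of its clause. Consecutive arcs of equal colour belong to the same clause. Hence the monochromatic source–sink paths are exactly the clause paths.

*Equations.* Fix $\boldsymbol\ell\in\mathbb Z^b$ whose inner products with the points of $\Sigma$ are distinct integers. Let $X_1,\dots,X_\chi$ and $Y_1,\dots,Y_r$ be parameters, one for each level and each colour. Consider the equations

$$X_{\mathrm{lev}(j)}\lambda_j-\boldsymbol\ell^T\mathbf x_j=\sum_{\alpha:\,i\to j}Y_{\mathrm{col}(\alpha)}\lambda_i\quad(j=1,\dots,m),\qquad\sum_{\alpha:\,i\to\mathrm{sink}}Y_{\mathrm{col}(\alpha)}\lambda_i=\Theta\lambda_0, \tag{4}$$

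where the sums run over arcs. If $\mathbf x_j=\lambda_j\mathbf u_j$, the first $m$ equations determine the $\lambda_j$ from $\lambda_0$, level by level. For $\lambda_0=1$, the left-hand side of the last equation becomes

$$F(\mathbf u)=\sum_{\text{source–sink paths}}\ \prod_{\text{arcs }\alpha}Y_{\mathrm{col}(\alpha)}\prod_{\text{blocks }j}\frac1{X_{\mathrm{lev}(j)}-\boldsymbol\ell^T\mathbf u_j}.$$

The *type* $\pi$ of a path records the multiset of its arc colours, the levels it visits and the state at each of these levels. There are constantly many types, and the term of a path is a rational function $\theta_\pi(X,Y)$ of its type. Thus

$$F(\mathbf u)=\sum_\pi c_\pi(\mathbf u)\,\theta_\pi,$$

where $c_\pi(\mathbf u)\in\{0,\dots,\Gamma\}$ counts the paths of type $\pi$. The type shows whether a path is the path of a violated clause, and we call such types *bad*. The assignment satisfies the formula exactly when the counts of all bad types vanish.

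*Choice of the parameters.* The functions $1$ and $1/(X-\boldsymbol\ell^T\mathbf v)$, $\mathbf v\in\Sigma$, are linearly independent. So are the monomials in $Y$. Taking products in separate variables shows that the $\theta_\pi$ are linearly independent.

Consider a nontrivial integer combination of the $\theta_\pi$ with coefficients in $[-\Gamma,\Gamma]$, and multiply it by $\prod_{l\le\chi}\prod_{\mathbf v\in\Sigma}(X_l-\boldsymbol\ell^T\mathbf v)$. The result is a nonzero integer polynomial with coefficients at most $C\Gamma$ in absolute value and degree less than $D$ in each variable, for constants $C$ and $D\ge2$. Substitute

$$Y_i=Z^{D^{i-1}},\qquad X_l=Z^{D^{r+l-1}}.$$

Distinct monomials become distinct powers of $Z$. By Cauchy's root bound, the polynomial does not vanish when $Z>C\Gamma+1$. Fix such an integer $Z=O(\nu)$ that also exceeds $a\Delta+\max_{\mathbf v\in\Sigma}|\boldsymbol\ell^T\mathbf v|$. Then the number $F(\mathbf u)$ determines all the counts $c_\pi(\mathbf u)$.

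Moreover, $X_l-\boldsymbol\ell^T\mathbf v\ge a\Delta\max_iY_i$ for all $l$ and $\mathbf v$. Since a block has at most $a\Delta$ entering arcs, property 1 follows by induction on the level.

Finally, list the system (4) with $\Theta=\sum_\pi c_\pi\theta_\pi$ for every vector of counts $c_\pi\in\{0,\dots,\Gamma\}$ that vanishes on the bad types. There are polynomially many such vectors. The system has an admissible solution with $\lambda_0=1$ exactly when some choice of states has these counts. This proves property 2. □

## 5 Lower Bounds

### 5.1 Approximating the Handicap

We first apply Lemma 4.1 with $\Sigma=\{0,1\}^b$ and $a=b$. Call a system *solvable* if it has an admissible solution with $\lambda_0=1$.

**Lemma 5.1** *From each system, one can compute in polynomial time a rational PSD matrix $H$ of order $1+m(b+2)$, with a distinguished index $0$, such that:*

1. *if the system is solvable, then $\mathbf w\circ H\mathbf w=\mathbf 0$ for some $\mathbf w$ with $w_0=\|\mathbf w\|=1$;*
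2. *otherwise, $\mathbf w\circ H\mathbf w\ne\mathbf 0$ for every $\mathbf w\ne\mathbf 0$.*

*Proof* The coordinates of $\mathbf w$ are $w_0=\lambda_0$ and, for each block $j$, the numbers $\lambda_j,w_{j,1},\dots,w_{j,b+1}$. Put $\sigma_{j,i}=w_{j,1}+\dots+w_{j,i}$, with $\sigma_{j,0}=0$, and let $\mathbf x_j=(\sigma_{j,1},\dots,\sigma_{j,b})$. Let $E\mathbf w=\mathbf 0$ be the given system together with the equations $\sigma_{j,b+1}=0$.

Define a skew-symmetric matrix $K$ by $(K\mathbf w)_0=0$ and

$$(K\mathbf w)_{\lambda_j}=\sigma_{j,b+1},\qquad(K\mathbf w)_{j,i}=\sum_{l<i}w_{j,l}-\sum_{l>i}w_{j,l}-\lambda_j .$$

Let $H=K+E^TE$. Then $\mathbf w^TH\mathbf w=\|E\mathbf w\|_2^2$, so $H$ is PSD and $\mathbf w\circ H\mathbf w=\mathbf 0$ forces $E\mathbf w=\mathbf 0$.

Suppose that $E\mathbf w=\mathbf 0$. The products at the coordinates $\lambda_0,\dots,\lambda_m$ vanish, and the product at $(j,i)$ equals

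$$(\sigma_{j,i}-\sigma_{j,i-1})(\sigma_{j,i}+\sigma_{j,i-1}-\lambda_j)=\sigma_{j,i}(\sigma_{j,i}-\lambda_j)-\sigma_{j,i-1}(\sigma_{j,i-1}-\lambda_j).$$

All of these vanish exactly when every $\sigma_{j,i}$ lies in $\{0,\lambda_j\}$, that is, when the solution is admissible. In that case $w_{j,i}\in\{0,\pm\lambda_j\}$. Both statements now follow from property 1 of Lemma 4.1. □

**Theorem 5.1** *Fix $\eta\in(0,1)$. Consider the problem of deciding, for a rational $\mathcal P$-matrix $M$ of order $n$ and encoding length $L$, which of*

$$\widehat\kappa(M)\le2^{-L^{1-\eta}}\qquad\text{and}\qquad\widehat\kappa^*(M)\ge2^{L^{1-\eta}}$$

*holds, given that one of them does. This problem is NP-hard under Turing reductions. Under SETH, it cannot be solved in time $c^n\,\mathrm{poly}(L)$ for any $c<2$.*

*Proof* Take $H$ from Lemma 5.1, and let $\delta$ be the bound that Lemma 2.1 gives for the function $\sum_i|w_i(H\mathbf w)_i|$. For an integer $R\ge2$, put $n=3+m(b+2)$ and

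$$A=\frac{2(R+1)}{\delta}H+\rho I,\qquad\rho=\frac1{n(20R)^2},\qquad M=\begin{pmatrix}A&\mathbf e_0&\mathbf 0\\\mathbf 0^T&1&1\\\mathbf e_0^T&0&1\end{pmatrix}.$$

The matrix $A$ is positive definite. Consider a principal minor of $M$. If it omits index $0$ or one of the last two indices, it is $1$ or a principal minor of $A$, by block triangularity. Otherwise, eliminating the last two indices shows that it is a principal minor of the positive definite matrix $A+\mathbf e_0\mathbf e_0^T$. Hence $M$ is a $\mathcal P$-matrix.

*Unsolvable systems.* Let $\boldsymbol\xi=(\mathbf z,\alpha,\beta)$ satisfy $\boldsymbol\xi^TM\boldsymbol\xi<0$. We have

$$\boldsymbol\xi^TM\boldsymbol\xi\ge\alpha^2+\alpha\beta+\beta^2+z_0(\alpha+\beta)\ge-z_0^2/3 .$$

The middle expression is negative, so its discriminant in $\beta$ is positive. This means $(z_0+\alpha)(z_0-3\alpha)>0$, and hence $|\alpha|\le|z_0|$.

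By Lemmas 5.1 and 2.1, $\sum_i|z_i(H\mathbf z)_i|\ge\delta z_0^2$. Since $H$ is PSD, the positive products make up at least half of this sum. For the matrix $M$ we therefore obtain

$$s_+(\boldsymbol\xi)\ge(R+1)z_0^2-|z_0\alpha|\ge Rz_0^2 .$$

Thus $\boldsymbol\xi^TM\boldsymbol\xi+\frac4R\,s_+(\boldsymbol\xi)\ge0$, which proves $\widehat\kappa(M)\le1/R$.

*Solvable systems.* Take $\mathbf w$ from Lemma 5.1, and let $\mathcal S$ be its support. Since $H$ is PSD and $\mathbf w^TH\mathbf w=0$, we have $H^T\mathbf w=-H\mathbf w$, and this vector vanishes on $\mathcal S$.

Let $\mathbf z$ be the vector supported on $\mathcal S$ with $z_0=1$ and $(A\mathbf z)_i=0$ for $i\in\mathcal S\setminus\{0\}$. Put $\mu=(A\mathbf z)_0$. Then

$$\mu=\mathbf z^TA\mathbf z\ge\rho\|\mathbf z\|_2^2,\qquad\mu=\mathbf w^TA\mathbf z=\rho\,\mathbf w^T\mathbf z .$$

It follows that $0<\mu\le\rho\|\mathbf w\|_2^2\le(20R)^{-2}$.

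Consider the vectors $(\mathbf z,-2\mu,0)$, $(\mathbf 0,1,-2)$ and $(\mathbf z,0,-\frac12)$. Their products vanish except at index $0$ and the last two indices, where they are

$$(-\mu,\ 4\mu^2,\ 0),\qquad(0,\ -1,\ 4),\qquad(\mu,\ 0,\ -\tfrac14).$$

Let a positive diagonal matrix $D$ have entries $d_0,d',d''$ at these three indices. Then $\tau(DM)$ is at least each of

$$\frac{d_0}{4\mu d'},\qquad\frac{d'}{4d''},\qquad\frac{d''}{4\mu d_0}.$$

Their product is $1/(64\mu^2)$. Hence $\tau(DM)\ge\mu^{-2/3}/4\ge5R\geq 1+4R$, and $\widehat\kappa^*(M)\ge R$.

*The reduction.* There is a constant $C$ such that $L\le\nu^C\log_2R$ for $\nu\ge2$. Taking $\log_2R=\nu^{\lceil C/\eta\rceil}$ keeps $L$ polynomial in $\nu$ and ensures that $R\ge2^{L^{1-\eta}}$. An algorithm for the problem, applied to the matrix of every listed system, thus decides satisfiability. With $(\omega,\Delta)=(3,4)$ this proves NP-hardness.

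Finally, $n\le(1+2/b)\nu+O(1)$. Given $c<2$, choose $b$ with $c^{1+2/b}<2$. This choice does not depend on $\omega$ and $\Delta$, so an algorithm with running time $c^n\mathrm{poly}(L)$ would contradict Lemma 2.2. □

Since $\widehat\kappa^*\le\widehat\kappa$, the theorem separates small from large values of both quantities. As $\eta$ is arbitrary, we obtain the following answer to the question in [12].

**Corollary 5.1** *Unless P = NP, for no $\eta\in(0,1)$ can $\log(2+\widehat\kappa)$ or $\log(2+\widehat\kappa^*)$ be approximated on rational $\mathcal P$-matrices within a factor $L^{1-\eta}$ in polynomial time.*

The exponent of $L$ is best possible, because the factor $O(L)$ is immediate from [6].

### 5.2 Computing the Handicap

The construction above uses two states per index. We now show that the handicap can also encode a nonconvex quadratic program. Minimizers of such a program may have fractional coordinates, so there can be more than two states per index on average.

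Suppose that every $v\in\{1,\dots,N\}$ has a parent $\mathrm{par}(v)\in\{0,\dots,v-1\}$, and put

$$\mathcal Z=\{\mathbf z\in\mathbb R^{N+1}:\ z_0=1,\ \ 0\le z_v\le z_{\mathrm{par}(v)}\ \ (v=1,\dots,N)\}.$$

If all parents are $0$, this is the unit cube.

**Lemma 5.2** *Let $Q$ be a rational quadratic form with $\min_{\mathcal Z}Q\ne0$. One can compute in polynomial time a rational matrix $M$ of order $N+2$ and rationals $0<\kappa_-<\kappa_+$ such that*

$$\min_{\mathcal Z}Q>0\ \Longrightarrow\ \widehat\kappa(M)\le\kappa_-,\qquad\min_{\mathcal Z}Q<0\ \Longrightarrow\ \widehat\kappa(M)>\kappa_+ .$$

*Proof* Scale $Q$ so that the absolute values of its coefficients sum to at most $1$. Then

$$|Q(\mathbf z)|\le\|\mathbf z\|^2,\qquad|Q(\mathbf z)-Q(\mathbf z')|\le(\|\mathbf z\|+\|\mathbf z'\|)\,\|\mathbf z-\mathbf z'\|. \tag{5}$$

By Lemma 2.1, we can compute $\delta\in(0,1]$ with $|\min_{\mathcal Z}Q|\ge\delta$. Put $\theta=\delta/(100(N+1))$ and $d_i=\theta^i$ for $0\le i\le N$.

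*The skew-symmetric part.* Define a lower triangular matrix $T$ by $(T\mathbf z)_0=z_0$ and $(T\mathbf z)_v=z_v-z_{\mathrm{par}(v)}$. Let $W$ be strictly upper triangular, with

$$W_{ij}=2\theta^{j-i}-\theta^{2(j-i)}T_{ji}\qquad(i<j).$$

Then $\|W\|\le3\theta$. Moreover, $\operatorname{diag}(\mathbf d)^2(T+W)$ has symmetric part $\mathbf d\mathbf d^T$. Hence the matrix

$$K=\begin{pmatrix}\operatorname{diag}(\mathbf d)^2(T+W)-\mathbf d\mathbf d^T&\mathbf d\\-\mathbf d^T&0\end{pmatrix}$$

is skew-symmetric. For $\boldsymbol\xi=(\mathbf z,s)$, write $r=s-\mathbf d^T\mathbf z$ and $p_i=\xi_i(K\boldsymbol\xi)_i$. We have

$$(K\boldsymbol\xi)_i=d_i^2((T+W)\mathbf z)_i+d_ir\quad(0\le i\le N),\qquad p_{N+1}=-s\,\mathbf d^T\mathbf z .$$

Put $\rho=\theta^2d_N^2$. Let $S$ be the symmetric matrix with $\boldsymbol\xi^TS\boldsymbol\xi=-2p_0+r^2+\rho\,Q(\mathbf z)$, and let

$$f(\boldsymbol\xi)=\boldsymbol\xi^TS\boldsymbol\xi+\sum_i|p_i| .$$

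Since $\sum_ip_i=0$,

$$f(\boldsymbol\xi)=2\max\{-p_0,0\}+2\sum_{i=1}^{N+1}\max\{p_i,0\}+r^2+\rho\,Q(\mathbf z). \tag{6}$$

We claim that the minimum of $f$ on $\|\boldsymbol\xi\|=1$ has the same sign as $\min_{\mathcal Z}Q$. For $\mathbf t\in[0,1]^N$, define $G_{\mathbf t}$ by $(G_{\mathbf t}\mathbf z)_0=z_0$ and

$$(G_{\mathbf t}\mathbf z)_v=z_v-t_vz_{\mathrm{par}(v)}=(1-t_v)z_v+t_v(T\mathbf z)_v .$$

The points of $\mathcal Z$ are exactly the vectors $G_{\mathbf t}^{-1}\mathbf e_0$. Also $\|G_{\mathbf t}^{-1}\|\le N+1$, because $I-G_{\mathbf t}$ is nilpotent and has norm at most $1$.

*The case $\min_{\mathcal Z}Q\ge\delta$.* Suppose that $f(\boldsymbol\xi)\le0$ for some $\boldsymbol\xi\ne\mathbf 0$. By (6), $\mathbf z\ne\mathbf 0$, so we may assume $\|\mathbf z\|=1$. Then (5) and (6) give $r^2\le\rho$ and $p_v\le\rho$ for $1\le v\le N$. For $y_v=(K\boldsymbol\xi)_v/d_v^2$, it follows that

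$$|y_v-(T\mathbf z)_v|\le4\theta,\qquad z_vy_v\le\theta^2 .$$

The second inequality yields $t_v\in[0,1]$ with $|(1-t_v)z_v+t_vy_v|\le\theta$. Thus $|(G_{\mathbf t}\mathbf z)_v|\le5\theta$, and the vector $\mathbf z'=z_0G_{\mathbf t}^{-1}\mathbf e_0$ satisfies

$$\|\mathbf z-\mathbf z'\|\le5\theta(N+1)=\delta/20 .$$

Now $|z_0|=\|\mathbf z'\|\in[0.95,1]$, so $Q(\mathbf z')\ge0.9\,\delta$. By (5), $Q(\mathbf z)\ge0.8\,\delta$. Then (6) gives $f(\boldsymbol\xi)>0$, a contradiction.

*The case $\min_{\mathcal Z}Q\le-\delta$.* Let $\mathbf z'=G_{\mathbf t}^{-1}\mathbf e_0$ be a minimizer, and solve

$$\big(G_{\mathbf t}+\operatorname{diag}(0,\mathbf t)\,W\big)\mathbf z=\mathbf e_0 .$$

Since $\|G_{\mathbf t}^{-1}\|\,\|W\|\le0.03\,\delta$, the solution exists and satisfies $\|\mathbf z-\mathbf z'\|\le\delta/20$. By (5), $Q(\mathbf z)<0$.

Take $s=\mathbf d^T\mathbf z$, so that $r=0$ and $p_{N+1}\le0$. For $1\le v\le N$, row $v$ of the system says that a convex combination of $z_v$ and $((T+W)\mathbf z)_v$ vanishes. Hence $p_v\le0$. Finally, $z_0=1$ and $p_0=1+(W\mathbf z)_0>0$. By (6), $f(\boldsymbol\xi)=\rho\,Q(\mathbf z)<0$. This proves the claim.

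*The matrix.* By the claim and Lemma 2.1, we can compute $\delta_1>0$ with $|\min_{\|\boldsymbol\xi\|=1}f|\ge\delta_1$. Let $C$ be the sum of the absolute values of all entries of $K$ and $S$. Put

$$\gamma=\min\Big\{\frac14,\frac{\delta_1}{4C}\Big\},\qquad M=K+\gamma S,\qquad\gamma_\pm=\gamma\pm\gamma^2,\qquad\kappa_\pm=\frac{\gamma_\pm}{2(1-\gamma_\pm)} .$$

By (1), the function $h_{1+4\kappa_\pm}$ of $M$ is a positive multiple of

$$\frac1\gamma\Big(\boldsymbol\xi^TM\boldsymbol\xi+\gamma_\pm\sum_i|\xi_i(M\boldsymbol\xi)_i|\Big)=\boldsymbol\xi^TS\boldsymbol\xi+(1\pm\gamma)\sum_i|p_i+\gamma\,\xi_i(S\boldsymbol\xi)_i| .$$

For $\|\boldsymbol\xi\|=1$, this differs from $f(\boldsymbol\xi)$ by at most $2\gamma C\le\delta_1/2$. Its minimum therefore has the sign of $\min_{\mathcal Z}Q$, for either choice of $\pm$. All numbers constructed have polynomial encoding length. □

It remains to find a quadratic function on a cube that has more isolated minimizers than the cube has vertices. Let $\Sigma_0\subset[0,1]^{17}$ consist of the points with eight coordinates $0$, eight coordinates $1$ and one coordinate $\frac12$. Then

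$$|\Sigma_0|=17\binom{16}{8}=218790>2^{17}.$$

**Lemma 5.3** *The function*

$$\psi(\mathbf u)=\sum_iu_i(1-u_i)+2\Big(\sum_iu_i-\frac{17}2\Big)^2-\frac14$$

*is nonnegative on $[0,1]^{17}$, and its zero set there is $\Sigma_0$.*

*Proof* Put $r_i=\min\{u_i,1-u_i\}$, $r=\sum_ir_i$ and $\sigma=\sum_iu_i-\frac{17}2$. Note that $u_i(1-u_i)=r_i(1-r_i)$.

If $r<\frac12$, rounding the $u_i$ to integers shows that $|\sigma|\ge\frac12-r>0$. Also

$$\sum_ir_i(1-r_i)\ge r-r^2=\tfrac14-\big(\tfrac12-r\big)^2\ge\tfrac14-\sigma^2 .$$

Hence $\psi(\mathbf u)\ge\sigma^2>0$.

If $r\ge\frac12$, we use $r_i(1-r_i)\ge r_i/2$, with equality only for $r_i\in\{0,\frac12\}$. This gives $\psi(\mathbf u)\ge r/2-\frac14+2\sigma^2\ge0$. Equality holds exactly when $\sigma=0$, one $r_i$ equals $\frac12$, and the others vanish. □

**Theorem 5.2** *Assume SETH, and let $c<c_*=218790^{1/17}=2.061\ldots$ No algorithm running in time $c^n\,\mathrm{poly}(L,p)$ computes, for every rational sufficient matrix of order $n$ and encoding length $L$ and every integer $p\geq1$, the handicap within $2^{-p}$.*

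*Proof* Suppose that such an algorithm exists. We may assume that $c\ge2$. For a positive integer $g$, put

$$\Sigma=\Sigma_0^{\,g},\qquad b=17g,\qquad a=\lfloor g\log_2218790\rfloor .$$

As $g\to\infty$, the ratio $(b+1)/a$ tends to $1/\log_2c_*$. Fix $g$ so that $c^{(b+1)/a}<2$.

Apply Lemma 4.1 with this $\Sigma$ to an $(\omega,\Delta)$-formula, and consider one of the resulting systems. Let $\lambda_0$ be the parent of each $\lambda_j$, and let $\lambda_j$ be the parent of the coordinates of $\mathbf x_j$. This defines a polytope $\mathcal Z$ with $N=m(b+1)$.

Split each $\mathbf x_j$ into $g$ vectors $\mathbf x_{j,l}\in\mathbb R^{17}$. Each expression $\lambda_j^2\,\psi(\mathbf x_{j,l}/\lambda_j)$ extends to a quadratic form. Let $Q_0$ be the sum of these forms and of the squared residuals of the system.

By Lemma 5.3, $Q_0\ge0$ on $\mathcal Z$, and its zeros in $\mathcal Z$ are exactly the admissible solutions lying in $\mathcal Z$. Here we use that $\lambda_j=0$ forces $\mathbf x_j=\mathbf 0$ on $\mathcal Z$. By property 1 of Lemma 4.1, every admissible solution with $\lambda_0=1$ lies in $\mathcal Z$. Hence $\min_{\mathcal Z}Q_0=0$ if the system is solvable. Otherwise the minimum is at least the bound $\delta$ of Lemma 2.1.

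Apply Lemma 5.2 to $Q=Q_0-\frac\delta2\lambda_0^2$. We obtain a matrix $M$ of order

$$n=N+2\le\frac{b+1}{a}\,\nu+O(1)$$

such that $\widehat\kappa(M)>\kappa_+$ if the system is solvable and $\widehat\kappa(M)\le\kappa_-$ if it is not.

To tell these cases apart, first run Väliaho's sufficiency test ([17]; see also [5, Sect. 4.1]), which takes time $2^n\mathrm{poly}(L)$. If $M$ is not sufficient, its handicap is infinite and the system is solvable. If $M$ is sufficient, run the assumed algorithm with $2^{-p}<(\kappa_+-\kappa_-)/2$. A polynomial value of $p$ suffices.

Doing this for every listed system decides satisfiability in time $c^{(b+1)\nu/a}\,\mathrm{poly}(\nu)$. The base $c^{(b+1)/a}<2$ does not depend on $\omega$ and $\Delta$, which contradicts Lemma 2.2. □

## 6 Conclusion

Unless P = NP, no polynomial algorithm estimates the handicap or the optimized handicap within a factor $2^{L^{1-\eta}}$, even on $\mathcal P$-matrices. In time $2^n\mathrm{poly}(L)$, the cost of Väliaho's sufficiency test, one can estimate $1+4\widehat\kappa$ within a factor $O(n^2)$. A constant factor is possible with any base above $2$. Under SETH, the base $2$ is optimal for these approximations, and computing the handicap to high accuracy requires a strictly larger base.

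We have not determined the optimal base for accurate computation, which under SETH lies between $2.061$ and $3$. The proof of Theorem 5.2 applies to any rational quadratic function that is nonnegative on $[0,1]^b$ and whose zero set there consists of $Z>2^b$ rational points. It then gives the base $Z^{1/b}$, so a better function than that of Lemma 5.3 would improve the bound directly.

Two further questions remain. Theorem 5.2 needs polynomially many bits of accuracy, and it leaves open the cost of approximating $1+4\widehat\kappa$ within a fixed factor close to $1$. The matrices of Theorem 5.1 are not triangular, and the best polynomial-time ratio for the triangular matrices considered in [5, 12] is not settled here.
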